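# Trading Work for Time in the Maximization of Local-Global Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Björklund and Sandberg showed that a recursively local-global function on a product of $d$ finite sets, with $n=\mathrm{poly}(d)$ elements in all, can be maximized in expected time $2^{\tilde O(\sqrt d)}$. We give a randomized parallel algorithm that, for any $n$ and any $1\le L\le d^{1/3}$, takes expected time $2^{\tilde O(L)}\log^2 n$ and expected total work $2^{\tilde O(d/L^2)}\,n\log n$. The values may be partially ordered, provided that the order can be tested on any two of them. For polynomial $n$, this gives parallel time $2^{\tilde O(d^{1/4})}$ with work $2^{o(\sqrt d)}$. The core of the algorithm uses only comparisons and an improvement oracle. In that more general oracle model, we prove the trade-off optimal up to logarithmic factors in the exponents.

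**Contents**

1. Introduction
2. Hyperstructures and Basis Systems
3. Kalai-Style Sampling
4. Clarkson-Style Algorithm
5. Random Deletions
6. Analysis
7. Abstract Optimization Problems
8. Conclusions

## 1 Introduction

We study the maximization of a function on a *hyperstructure*, a product of $d$ finite sets with $n$ elements altogether. The function is *recursively local-global* (RLG): however the factors are restricted, a vertex that no change of a single coordinate improves is optimal for the restriction. We ask how quickly a maximum can be found when many evaluations may be made simultaneously, and how much work this takes.

The class comes from parity games and simple stochastic games, where vertices are positional strategies. These games now have quasi-polynomial algorithms that exploit their particular structure [5, 15]. Our concern is what follows from the local-global property alone.

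Björklund and Sandberg [4] adapted the linear programming algorithms of Kalai [11] and of Matoušek, Sharir, and Welzl [13] to RLG-functions. They obtained expected time $2^{O(\sqrt{d\log(n/\sqrt d)}+\log n)}$. Later work, partly phrased in terms of acyclic unique sink orientations, reached $2^{O(\sqrt{d\log(n/d)})}$ improvement steps for $n\ge 2d$ [9, 17], and $e^{\sqrt{(2+o(1))d}}$ queries on hypercubes [10]. When only edge directions are visible, $d^{\Omega(\log d)}$ queries are necessary [3]. All these algorithms are sequential. Parallel methods such as that of Alon and Megiddo [1] address the dependence on $n$ for fixed $d$.

We use a randomized PRAM. *Time* means parallel time, and *work* is the total number of steps. Evaluating the function is one step. So is comparing any two values, where the answer may be "incomparable". The notation $\tilde O$ hides a fixed power of $\log d$.

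**Theorem 1.1** *Let $d\ge2$ and $1\le L\le d^{1/3}$. In this model, an RLG-function with partially ordered values can be maximized in expected time $2^{\tilde O(L)}\log^2n$ with expected work $2^{\tilde O(d/L^2)}\,n\log n$.*

For polynomial $n$ and a suitable constant $C$, three choices of $L$ give the following bounds.

| $L$ | time | work |
|---|---|---|
| $d^{1/3}$ | $2^{\tilde O(d^{1/3})}$ | $2^{\tilde O(d^{1/3})}$ |
| $d^{1/4}\log^C d$ | $2^{\tilde O(d^{1/4})}$ | $2^{o(\sqrt d)}$ |
| $\log^C d$ | quasi-polynomial | $2^{o(d)}$ |

The first two lines improve both the time and the work of [4]. The hidden powers of the logarithm are large, so the gain is asymptotic.

The classical algorithms restrict the problem by one random facet at a time. We delete about a $1/L$ fraction of the elements at once. We then treat in parallel every way of restoring about $d/L^2$ of them. A sampling argument in the style of Clarkson [6] shows that the more elements a subproblem restores, the smaller the budget it needs. Hence the cost of this enumeration is not multiplied over the $\tilde O(L)$ levels of recursion.

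Section 2 reduces Theorem 1.1 to a statement about set systems. Sections 3 and 4 describe the algorithm, and Sections 5 and 6 analyze it. Section 7 treats other abstract frameworks and proves the lower bound.

## 2 Hyperstructures and Basis Systems

**Definition 2.1 (RLG-Function [4])** *A hyperstructure is a product $\mathcal P=\prod_{j=1}^d\mathcal P_j$ of disjoint, finite, nonempty sets. Its members are vertices, and two vertices are neighbors if they differ in one coordinate. A substructure is a product of nonempty subsets of the factors. A function $f$ from $\mathcal P$ to a partially ordered set is RLG if neighbors have comparable values and, in each substructure, a vertex without a better neighbor has a value at least that of every vertex of the substructure.* □

We write $u>v$ for $f(u)>f(v)$ and say that $u$ is *better*. We use $u\ge v$ in the same way.

**Definition 2.2 (Basis System)** *A basis system consists of an $n$-element set $H$, a family of subsets called bases, each of size at most $d\le n$, and a map $f$ from bases to a partially ordered set. A basis $v\subseteq G$ is optimal in $G$ if $v\ge u$ for all bases $u\subseteq G$. Given a basis $v\subseteq G\subseteq H$, a fixed oracle either correctly declares $v$ optimal in $G$ or returns a better basis in $G$. One basis is known initially.* □

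Let $\mathrm{opt}(G)$ denote the value of an optimal basis in $G$. An RLG-function gives a basis system on $H=\bigcup_j\mathcal P_j$. The bases are the vertices, and the oracle inspects the neighbors inside $G$.

**Theorem 2.3** *Let $n\ge2$ and $1\le L\le d^{1/3}$. Using the oracle and comparisons, an algorithm* MAIN *finds an optimal basis of a basis system with probability at least $1/2$, and otherwise reports failure. It takes time $\exp(O(L\log^{79}n))$ and work $\exp(O((d/L^2)\log^{79}n))$.*

**Reducing the Number of Elements.** Theorem 1.1 follows by Clarkson's reweighting method [6]. Say that $x\in H$ *violates* a vertex $v$ if switching $v$ to $x$ gives a better neighbor. Fix a vertex $v_0$ and give every element weight 1.

In each iteration, draw $6d^2$ elements independently according to weight. Let $G$ consist of these and the elements of $v_0$. Repeat MAIN until it finds an optimal $v$ in $G$. If nothing violates $v$, stop. If the violators carry at most a $1/(3d)$ fraction of the weight, double their weights.

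An additional draw that violates $v$ differs from all other draws and belongs to every optimal vertex of the enlarged set. At most $d$ of the $6d^2+1$ draws can have this property. By symmetry, the violators have expected relative weight at most $1/(6d)$. So an iteration stops or doubles with probability at least $1/2$.

Fix a global maximum $v^*$. The RLG property on $v\cup v^*$ shows that every doubling affects an element of $v^*$. After $k$ doublings we therefore have $2^{k/d}\le ne^{k/(3d)}$, and the expected number of iterations is $O(d\log n)$. Each solves a system with at most $7d^2$ elements. Its remaining steps take $\mathrm{poly}(d)\log n$ time and $\mathrm{poly}(d)\,n$ work. This proves Theorem 1.1.

**Parameters.** It remains to prove Theorem 2.3. Let $\Lambda$ be the larger of $\lceil\ln n\rceil$ and a sufficiently large integer constant, and put $\beta=\Lambda^{-15}$. MAIN calls itself on systems with at most $(1-\beta)n$ elements. The numbers $\Lambda,\beta,L$ stay fixed in these calls. From now on $n$ refers to the current system, and $d$ is replaced by $\min(d,n)$.

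If $d<\Lambda^{78}$, MAIN applies the oracle until it reaches an optimum. Otherwise, put

$$\ell=\min\bigl(\lceil L\rceil\Lambda^{26},\lfloor d^{1/3}\rfloor\bigr),\qquad w=\lceil d/\ell^2\rceil,\qquad \delta=\min(d,\beta n),\qquad b=w\Lambda^{10}.$$

Then

$$\Lambda^{26}\le\ell\le w,\qquad d\le w\ell^2\le2d,\qquad \delta\ge\beta d,\qquad w\Lambda^{52}/2\le n\le e^\Lambda .$$

Until the end of Section 6, we treat the inner calls of MAIN as never failing. For the analysis only, fix a linear extension $\preceq$ of the order on the values.

## 3 Kalai-Style Sampling

To delete a random set $S$ without losing progress, we need an improved basis that nearly avoids $S$. This section produces such a pair, or else solves the problem.

**How to Find Witnesses.** The subroutine POOL$(G,v)$ follows Kalai [11] and Gärtner [7]; see also [9]. It first calls the oracle. If $v$ is optimal in $G$, it returns $v$. Otherwise it receives $v'>v$, sets $P=v'$, and sets $v_x=v'$ for every $x\in H$.

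While $|P|>\beta n$, it runs MAIN from $v'$ on the ground set $G\setminus P$. The bases are those in $G$, with the elements of $P$ ignored and always allowed. The run is interrupted as soon as the oracle returns a basis $u\not\supseteq P$. In that case POOL sets $v_x=u$ for $x\in P\setminus u$ and replaces $P$ by $P\cap u$. An uninterrupted run finds an optimum of $G$, which POOL returns.

Ignoring $P$ may make distinct bases equal as sets, and we permit this in inner calls. Distinctness is used only to bound the length of the base case of MAIN. That bound is unaffected, because all bases seen before an interruption contain every ignored set.

After at most $n$ calls of MAIN, POOL has found either an optimum or a set $P$ with $|P|\le\delta$. In the second case, put $G_x=G\setminus\{x\}$ for $x\notin P$, and $G_x=G$ for $x\in P$. Then $v_x\subseteq G_x$ and $v_x>v$ for every $x$.

**The Algorithm.** SAMPLE$(G,v,j)$ is the call DESCEND$(G,v,\emptyset,0,c_0)$, where $c_0=w\Lambda^2$.

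**Algorithm 1: Parallel Sampling**

DESCEND$(G,v,S,s,c)$
(1) **if** $|S|=j$, **return** the sample $(S,v)$
(2) **loop**
(3) &emsp; run POOL$(G,v)$; **if** it finds an optimum of $G$, **return** it
(4) &emsp; **if** $s>\ell$, **return** failure
(5) &emsp; draw $x_0,\dots,x_c$ independently and uniformly from $H\setminus S$
(6) &emsp; **for** $i=0,\dots,c$ **in parallel**, call DESCEND$(G_{x_i},v_{x_i},S\cup\{x_i\},s,c-i)$
(7) &emsp; **if** some call returns a sample, **return** the first such sample
(8) &emsp; **for** $i=0,\dots,c$, **if** call $i$ returned a basis $u>v$, set $v\leftarrow u$
(9) &emsp; $s\leftarrow s+1$

We write $\Omega_p$ for a random subset of $\Omega$ containing each element independently with probability $p$.

**Lemma 3.1** *Let $1\le j\le n/\ell$ and $p=j/n$.*

(a) *With probability at least $1-e^{-w}$,* SAMPLE$(G,v,j)$ *returns an optimum of $G$, or a sample $(S,u)$ with $u\subseteq G$, $u>v$, and $|u\cap S|\le4p\delta+b/4$.*

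(b) *For every family $E$ of sets, it returns a sample with $S\in E$ with probability at most $e^{2w\Lambda^3}\Pr[H_p\in E]$.*

(c) *It runs* POOL *at most $e^{2w\Lambda^3}$ times, in at most $n^{\ell+2}$ successive batches.*

*Proof.* A call at depth $k\le j$ has an *address* $(s_1,i_1),\dots,(s_k,i_k)$, recording $s$ and $i$ in line 6 along its ancestry. Here $0\le s_1\le\dots\le s_k\le\ell$ and $i_1+\dots+i_k\le c_0$. There are at most $n^{\ell+1}$ possible $s$-sequences, each with at most $n^{c_0}$ possible $i$-sequences. Calls with the same $s$-sequence run simultaneously. This gives (c).

Attach independent random choices to all addresses in advance. The draws along a fixed address of length $j$ form a uniform $j$-set. Since $\Pr[|H_p|=j]\ge1/(n+1)$, a union bound gives (b).

Every element of $u\cap S$ was in the current set $P$ when it was drawn. Each draw falls in $P$ with conditional probability at most $2\delta/n$. Along a fixed address, more than $4p\delta+b/4$ draws do so with probability at most

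$$\exp\bigl(2(e-1)p\delta-4p\delta-b/4\bigr)\le e^{-b/4}.$$

The sum over all addresses is below $e^{-w}/2$.

To bound the probability of failure, we adapt the hidden dimension argument of [13]. For a value $\theta$, let $K(G,\theta)$ consist of the elements common to all bases in $G$ of value greater than $\theta$. If there are no such bases, let it be $H$. Whenever line 5 is reached, $K(G,f(v))\subseteq P$.

Consider one iteration, starting from $v$. Call $\theta$ *good* if

$$|K(G,\theta)|\ge|K(G,f(v))|+\delta/\ell.$$

Imagine line 8 performed with the true values $\mathrm{opt}(G_{x_i})$. Suppose its current value $\theta$ is not good, and let $x$ be the next draw. If $x\in P$, the scan moves to $\mathrm{opt}(G)$, which is good. Otherwise it moves to $\mathrm{opt}(G_x)$ unless $x\in K(G,\theta)\setminus P$, a set of fewer than $\delta/\ell$ elements.

Order the elements $y\notin P$ by $\mathrm{opt}(G_y)$ under $\preceq$. The set $K(G,\mathrm{opt}(G_x))$ contains $x$ and all its predecessors. So the new value is good for all but at most $\delta/\ell$ further choices of $x$. Thus each draw fails to produce a good value with probability at most $\eta=4\delta/(n\ell)$.

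Call index $i$ *needed* if this imagined scan has no good value after $x_0,\dots,x_{i-1}$. This has conditional probability at most $\eta^i$. An address is needed if all its indices are. We include $i=c+1$, although no call is made for it. Since $j\eta\le4w$, the probability that some needed address has index sum $c_0+1$ is at most

$$n^{\ell+1}\binom{j+c_0}{c_0+1}\eta^{c_0+1}\le n^{\ell+1}e^{-c_0}\le e^{-w}/2.$$

Suppose there is no such address. We claim that a needed call entered with $|K(G,f(v))|\ge s\delta/\ell$ does not fail, and use induction from depth $j$ upwards. Its children inherit the inequality, so its needed children return samples or optima. Unless a sample is returned, line 8 reaches a good value, and the inequality holds again after line 9. At $s=\ell+1$ it excludes $|P|\le\delta$, so POOL returns an optimum. Applying the claim to the root proves (a). □

## 4 Clarkson-Style Algorithm

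Let $j_0$ be the largest power of two not exceeding $n/\ell$. Put $j_i=j_0/2^i$ and $p_i=j_i/n$. Then $p_0\delta\ge\beta d/(2\ell)\ge b$. Let $I$ be the first index with $p_I\delta\le b/32$. The *levels* are $i=0,\dots,I$. There are at most $2\Lambda$ of them, and all satisfy $p_i\delta>b/64$. Define

$$r_i=\lceil\Lambda^3p_i\delta/b\rceil,\qquad g=\lceil b/\ell\rceil,\qquad h_0=w\Lambda^{35}.$$

We have $\Lambda^2\le r_i\le\ell$ and $r_ib\le2\Lambda^3p_i\delta$.

MAIN runs $\lceil e^\Lambda\rceil$ independent copies of SOLVE$(H,v,h_0)$ in parallel and returns any optimum found. The last argument is a budget. If a call of SAMPLE in Algorithm 2 or 3 finds an optimum of $G$ or fails, the enclosing SOLVE ends with that result.

**Algorithm 2: Optimization with a Budget**

SOLVE$(G,v,h)$
(1) **if** the oracle declares $v$ optimal in $G$, **return** $v$
(2) **if** $h\le0$, **return** failure
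(3) **if** $|G|\le(1-\beta)n$, **return** the result of MAIN on $G$, started at $v$
(4) $A\leftarrow\emptyset$
(5) **repeat** $n$ times (each repetition is a *pass*)
(6) &emsp; **for** $i=0,\dots,I$
(7) &emsp;&emsp; run $\Lambda^2$ independent copies of SEARCH$(G,v,h,A,i)$
(8) &emsp;&emsp; **if** some copy is stuck, add the set $R^*$ of one such copy to $A$ and begin the next pass
(9) &emsp;&emsp; $v\leftarrow$ a reported basis such that no reported basis is better
(10) &emsp; run SAMPLE$(G,v,2j_I)$
(11) **return** failure

In SEARCH, $G[R]$ denotes $G\setminus(U\setminus R)$, so that all of $U$ is deleted except $R$. For a nonempty sequence $y$, let $y^-$ be $y$ without its last element.

**Algorithm 3: Beating All Bases That Nearly Avoid a Sample**

SEARCH$(G,v,h,A,i)$
(1) $(S,v)\leftarrow$ SAMPLE$(G,v,j_i)$; $\;U\leftarrow S\setminus A$
(2) $\mathcal L\leftarrow\{X\subseteq U:|X|\le b\}$
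(3) **while** $\mathcal L\ne\emptyset$ (each iteration is a *phase*)
(4) &emsp; perform $\Lambda^2$ independent *trials* of lines 5–7
(5) &emsp;&emsp; $R\leftarrow(v\cap U)\cup X_1\cup\dots\cup X_{r_i}$, with $X_1,\dots,X_{r_i}$ independent and uniform in $\mathcal L$
(6) &emsp;&emsp; **for** $k=0,\dots,b$, **for** all sequences $y$ of $k$ distinct elements of $U\setminus R$ **in parallel**
(7) &emsp;&emsp;&emsp; $v_y\leftarrow$ SOLVE$(G[R\cup y],v_{y^-},h-g-k)$
(8) &emsp; remove $X$ from $\mathcal L$ if some trial succeeded on an ordering $y$ of $X\setminus R$; *report* one such $v_y$
(9) &emsp; **if** less than half of $\mathcal L$ was removed, stop as *stuck*, with $R^*$ the union of this phase's sets $R$

For $k=0$, line 7 starts from $v$. For $k>0$, it is skipped unless the call for $y^-$ succeeded.

Every basis returned by SOLVE has been declared optimal by the oracle. We must therefore bound only the failure probability and the cost. Note also that after a search empties its list, every basis $u\subseteq G$ with $|u\cap U|\le b$ satisfies $u\le u'$ for some reported $u'$. To see this, take $X=u\cap U$.

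## 5 Random Deletions

We measure progress by how unlikely the remaining bases are to survive a random deletion. For a family $\mathcal A$ of bases, let $\mathcal A-F$ consist of its members disjoint from $F$. Put $\mathrm{dist}(\mathcal A,U)=\min_{u\in\mathcal A}|u\cap U|$, which is infinite for empty $\mathcal A$.

**Definition 5.1 (Survival)** *For $q\in\mathbb R_{\ge0}^H$, let $W_q$ contain each $x$ independently with probability $1-e^{-q_x}$. Set $Z(\mathcal A,q)=\Pr[\mathcal A-W_q\ne\emptyset]$ and $\psi(\mathcal A,q)=-\ln Z(\mathcal A,q)$.* □

Shrinking $\mathcal A$ cannot decrease $\psi$. The set $W_{q+q'}$ is a union of independent copies of $W_q$ and $W_{q'}$. Hence

$$\psi(\mathcal A,q)+\psi(\mathcal A,q')\le\psi(\mathcal A,q+q')\le\psi(\mathcal A,q)+\sum_xq'_x. \tag{1}$$

If $\mathcal A\neq\emptyset$, considering one member gives

$$\psi(\mathcal A,q)\le d\max_xq_x. \tag{2}$$

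The first lemma is a form of Talagrand's inequality for the two-point space [16].

**Lemma 5.2** *Let $\mathcal K\subseteq2^\Omega$ be nonempty and closed under subsets. Let $D(Y)$ be the least number of elements whose removal puts $Y$ in $\mathcal K$. For $0<\lambda\le\sigma<1$ and $m\ge0$,*

$$\Pr[\Omega_\sigma\in\mathcal K]\cdot\Pr[D(\Omega_\lambda)\ge m]\le(\lambda/\sigma)^m.$$

*Proof.* Put $z=\sigma/\lambda$. By Markov's inequality, it suffices to show $\Pr[\Omega_\sigma\in\mathcal K]\cdot\mathbb E z^{D(\Omega_\lambda)}\le1$. We use induction on $|\Omega|$.

Let $a_0\ge a_1$ be the probabilities of $\Omega_\sigma\in\mathcal K$ given that a fixed element is absent or present. By induction, the expectation is at most $(1-\lambda)/a_0+\lambda\min(1/a_1,z/a_0)$. With $y=a_1/a_0$, we have $\min(1/y,z)-1\le z(1-y)$. The product is therefore at most $(1-\sigma(1-y))(1+\sigma(1-y))\le1$. □

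The next lemma turns distance from a sample into progress, even for subproblems chosen after the sample is seen. Its repeated shrinking of a remainder is modeled on [2, 14].

**Lemma 5.3** *Let $\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$ be a finite chain of families. Let $\Omega\subseteq H$, $0<p\le1/\Lambda$, and $\tau=\Lambda^3p$. With probability at least $1-e^{-b/2}$, the set $U=\Omega_p$ satisfies the following for all $t$, all $F\subseteq U$, and all integers $m\ge b$:*

$$\mathrm{dist}(\mathcal A_t-F,U)\ge m\quad\Longrightarrow\quad\psi(\mathcal A_t-F,\tau1_\Omega)\ge m/2.$$

*Proof.* The case $m>n$ is trivial, so fix $m\le n$. Put $J=\Lambda^2$, $\sigma=2e^4p$, and $\sigma'=-\ln(1-\sigma)$. Then $J\sigma'\le\tau$. Call $(F,t)$ *$i$-robust* if

$$Z(\mathcal A_t-F,i\sigma'1_\Omega)\ge2^{i-J}e^{-m/2}.$$

Fix $1\le i\le J$. For each $F\subseteq\Omega$ that is $i$-robust with some $t$, let $t(F)$ be the largest such $t$. Let $\mathcal K_F$ consist of the $Y\subseteq\Omega$ for which $(F\cup Y,t(F))$ is $(i-1)$-robust. This family is closed under subsets. The probability in the definition for $i$ is the average, over $Y=\Omega_\sigma$, of that for $F\cup Y$ and $i-1$. It follows that

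$$\Pr[\Omega_\sigma\in\mathcal K_F]\ge2^{i-1-J}e^{-m/2}\ge e^{-m}.$$

Call a set $R\subseteq\Omega\setminus F$ of size $s\ge m$ *bad for $F$* if more than $(1-1/\Lambda)s$ removals are needed to put it in $\mathcal K_F$. Put $\lambda=s/n$. The set $\Omega_\lambda$ equals any given $s$-subset with probability at least $(\lambda/e)^s$. If $\lambda\le\sigma$, Lemma 5.2 bounds the number of bad $s$-sets by

$$e^m(e/\lambda)^s(\lambda/\sigma)^{(1-1/\Lambda)s}\le e^m(e^2/\sigma)^s,$$

because $\sigma/\lambda\le e^\Lambda$. If $\lambda>\sigma$, the same bound follows from $\binom ns\le(e/\lambda)^s$.

Now $\Pr[U=F\cup R]\le(2p)^s\Pr[U=F]$. Summing over $F$, the probability that some $s$-set $R\subseteq U$ is bad for $U\setminus R$ is at most $e^{m-2s}\le e^{-b}$. The sum over $m,s,i$ is at most $e^{-b/2}$.

Suppose no bad set occurs and $\psi(\mathcal A_t-F,\tau1_\Omega)<m/2$. Then $(F,t)$ is $J$-robust. While $|U\setminus F|\ge m$, add to $F$ a member of $\mathcal K_F$ consisting of at least a $1/\Lambda$ fraction of $U\setminus F$. Since $t\le t(F)$, the pair stays robust with the index lowered by one. After at most $J$ steps, $|U\setminus F|<m$. Robustness implies that $\mathcal A_t-F$ is still nonempty. Any member avoids the original $F$ and has fewer than $m$ elements in $U$. □

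The last lemma says that actually deleting most of a sample pays for an overall decrease in $q$.

**Lemma 5.4** *There is an absolute constant $0<\varepsilon<1$ with the following property. Let $\mathcal A$ be a family, $C\subseteq H$, $p\le1/\Lambda$, and $\mu=p|C|\ge\Lambda$. Let $q\ge\varepsilon p$ on $C$. With probability at least $1-e^{-\varepsilon\mu}$, the set $U=C_p$ is such that, for every $R$ with $|R\cap C|\le\varepsilon\mu$,*

$$\psi\bigl(\mathcal A-(U\setminus R),\,q-\varepsilon p1_C+a\bigr)\ge\psi(\mathcal A,q)-1$$

*for some vector $a$ supported on $C$ with $0\le a_x\le4\varepsilon p$ and $\sum_xa_x\le0.08\,\varepsilon\mu$.*

*Proof.* Generate $U$ as an initial segment of a random ordering $y_1,y_2,\dots$ of $C$. Except with probability $e^{-\mu/8}$, it contains the first $s=\lceil\mu/2\rceil$ elements.

Put $q^-=q-\varepsilon p1_C$ and $N=\lfloor2\varepsilon\mu\rfloor$. We obtain $W_q$ from $W_{q^-}$ by adding a Poisson number of uniform points of $C$, with mean $\varepsilon\mu$. This number is at most $N$ with probability at least $1/2$. So for $W=W_{q^-}\cup\{z_1,\dots,z_N\}$, with independent uniform $z_k\in C$,

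$$\Pr[\mathcal A-W\ne\emptyset]\le2Z(\mathcal A,q).$$

Fix a set $M\subseteq\{1,\dots,s\}$ of at most $\varepsilon\mu$ forbidden indices. We process $z_1,\dots,z_N$ in turn, changing the family and the random set without increasing the survival probability.

At step $k$, let $\zeta(x)$ be the current survival probability conditional on $z_k=x$. Let $D_k$ consist of the $\lceil|C|/100\rceil$ elements with smallest $\zeta$. Inspect successive $y_i$ with $i\le s$ and $i\notin M$, continuing from the previous step, until one, say $y$, lies in $D_k$. Remove from the family all bases containing $y$. From now on, include $z_k$ in $W$ only if $z_k\in D_k$.

Conditional on $z_k\in D_k$, survival has not become more likely. Conditional on $z_k=x\notin D_k$, its probability is now $\zeta(y)\le\zeta(x)$.

Each inspection succeeds with conditional probability at least $1/100-s/|C|\ge1/200$, and at least $\mu/4$ indices are available. For small $\varepsilon$, Chernoff's bound shows that we run out with probability at most $e^{-\mu/6400}$. Also for small $\varepsilon$, there are at most $e^{\mu/12800}$ sets $M$. Thus, with the stated probability, the process finishes for every $M$. Given $R$, take $M=\{i\le s:y_i\in R\}$.

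Finally, $\{z_k\}\cap D_k$ can be coupled to lie inside $W_{(2/|C|)1_{D_k}}$. Indeed, the latter is nonempty with probability $1-e^{-2|D_k|/|C|}\ge|D_k|/|C|$, and a random element of it is uniform in $D_k$. Take $a=(2/|C|)\sum_k1_{D_k}$. Its bounds follow from $|D_k|\le|C|/50$. □

## 6 Analysis

Put $T=\Lambda^5$ and $\tau_i=\Lambda^3p_i$. The following invariant takes the place of the hidden dimension. The algorithm does not know the vectors in it.

**Definition 6.1 (Admissible Call)** *For a call* SOLVE$(G,v,h)$*, let $\mathcal A$ be the family of bases in $G$ better than $v$. The call is admissible if $\mathcal A$ is empty, or if there are nonnegative vectors $q^{i,t}$, for $0\le i\le I$ and $1\le t\le T$, such that*

$$\sum_{t,x}\exp(q^{i,t}_x/\tau_i)\le Tn+5n(h_0-h)\quad\text{for every }i, \tag{3}$$

$$\frac{\Lambda^2b}{r_0}\cdot\frac{n-|G|}{j_0}+\sum_{i,t}\frac{\Lambda^2}{r_i}\,\psi(\mathcal A,q^{i,t})\ge h_0-h. \tag{4}$$

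□

The initial call is admissible with all vectors zero.

**Lemma 6.2** *An admissible call returns an optimum with probability at least $1-1/n$.*

We prove this by induction on $h$, in several steps.

**The Base Case.** Every call has $h\ge-2b$, so the right side of (3) is at most $n^2$. Thus $q_x^{i,t}\le2\Lambda\tau_i$. If $\mathcal A\ne\emptyset$, then (2) bounds the left side of (4) by

$$\frac{b^2}{\Lambda p_0^2\delta}+2\Lambda T\cdot\frac{2\Lambda^3bd}{\delta}\le8w\Lambda^{34}+4w\Lambda^{34}<h_0.$$

An admissible call with $h\le0$ therefore has $\mathcal A=\emptyset$ and succeeds in line 1.

Now fix an admissible call that reaches line 4, together with its family $\mathcal A$ and its vectors. Consider a pass that starts with $|A|\le n/4$. We verify this bound below. Put $\Omega=H\setminus A$.

**Typical Samples.** The *classes* of $q^{i,t}$ are the sets

$$\{x\in\Omega:c\le q^{i,t}_x/\tau_i<c+1\},\qquad c=1,\dots,2\Lambda.$$

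A set $R$ is *$i$-dense* if $|R\cap C|>\varepsilon p_i|C|$ for some class $C$ of some vector at level $i$.

Call the sample $(S,v)$ of a search at level $i$, with $U=S\cap\Omega$, *typical* if the following conditions hold.

1. $|v\cap U|\le20p_i\delta$.
2. The conclusion of Lemma 5.3 holds for $U$ and the chain $\mathcal A_\theta=\{u\in\mathcal A:f(u)\succ\theta\}$.
3. The conclusion of Lemma 5.4 holds for $\mathcal A$, $q^{i,t}$, and $U\cap C$, whenever $C$ is a class of $q^{i,t}$ with $p_i|C|\ge w\Lambda^4$.
4. If $i=0$, then $|U\cap G|\ge j_0/2$.

For $S=H_{p_i}$, conditions 2–4 fail with total probability at most $e^{-3w\Lambda^3}$. For condition 4, this uses Chernoff's bound, $|G\cap\Omega|\ge0.7n$, and $j_0\ge b$. By Lemma 3.1, a search obtains an optimum or a typical sample except with probability $2e^{-w}$.

**Updating the Vectors.** Fix a level $i$ and a typical sample. We omit the index $i$.

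**Claim 6.3** *Suppose $Q\subseteq U$ is not dense, $\emptyset\ne\mathcal A'\subseteq\mathcal A-(U\setminus Q)$, and $\psi(\mathcal A',\tau1_\Omega)\ge m/2$ for some $m\ge b$. Then there are nonnegative vectors $\tilde q^t$ that increase the left side of (3) by at most $5n$ and satisfy*

$$\sum_t\psi(\mathcal A',\tilde q^t)\ge\sum_t\psi(\mathcal A,q^t)+m/4.$$

*Proof.* For the vector $q^t$, give $x$ the weight $\exp(q_x^t/\tau)$. Let $C_t$ be its heaviest class. Choose $t^*$ so that $C_{t^*}$ is lightest among these, and call its weight $\pi$.

Put $\tilde q^{t^*}=q^{t^*}+\tau1_\Omega$. By (1), this gains at least $m/2$ in $\psi$. The weight rises by at most

$$(e-1)(en+2\Lambda\pi)\le5n+4\Lambda\pi.$$

For $t\ne t^*$, put $\tilde q^t=q^t-\varepsilon p1_{C_t}+a$. If $p|C_t|\ge w\Lambda^4$, take $a$ from Lemma 5.4 with $R=Q$. Otherwise take $a=0$ and use (1). In both cases $\psi$ loses at most $w\Lambda^4$. The total loss is at most $Tw\Lambda^4\le m/4$.

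Weights within a class differ by at most a factor $e$. With $z=\varepsilon/\Lambda^3$, the weight of $C_t$ is therefore multiplied by at most

$$e^{-z}(1+2e\cdot0.08z)\le1-z/2.$$

Together these classes lose weight at least $(T-1)z\pi/2\ge4\Lambda\pi$. □

**Completed Levels.** Let $\mathcal A(u)$ be the family of bases in $G$ better than $u$. Call $u$ *$i$-remote* if

$$\Pr[\mathrm{dist}(\mathcal A(u),\Omega_{p_i})>b]\ge e^{-b/8}.$$

We show that line 9 of SOLVE chooses a basis that is not $i$-remote with probability at most $e^{-b}$.

By maximality, the chosen $v$ satisfies $\mathrm{dist}(\mathcal A(v),U)>b$ for the sets $U$ of all $\Lambda^2$ searches. Condition on one search. It reports at most $(n+1)^b\le e^{2b\Lambda}$ bases. If a report $u$ is not remote, Lemma 3.1(b) shows that each other search has $\mathrm{dist}(\mathcal A(u),U)>b$ with probability at most $e^{-b/9}$. The searches are independent, so the probability in question is at most

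$$\Lambda^2e^{2b\Lambda}e^{-(\Lambda^2-1)b/9}\le e^{-b}.$$

Lemma 5.2 gives two consequences of remoteness. If $v$ is $(i-1)$-remote, take $\lambda=2p_i$ and $\sigma=1-e^{-\tau_i}\ge e\lambda$. Let $\mathcal K$ consist of the sets avoided by some member of $\mathcal A(v)$. We obtain

$$\psi(\mathcal A(v),\tau_i1_\Omega)\ge b/2. \tag{5}$$

If $v$ is $I$-remote, take $\lambda=p_I$ and $\sigma=2p_I$. Let $\mathcal K$ consist of the sets $Y$ with $\mathrm{dist}(\mathcal A(v),Y)\le b/2$. We obtain

$$\Pr[\mathrm{dist}(\mathcal A(v),\Omega_{2p_I})\le b/2]\le2^{-b/2}e^{b/8}\le e^{-b/8}. \tag{6}$$

Both statements are trivial when $\mathcal A(v)$ is empty. By (6) and Lemma 3.1, line 10 then finds the optimum except with probability $2e^{-w}$. Here we use $8p_I\delta+b/4\le b/2$.

**A Single Phase.** Consider a search at level $i$ with a typical sample. If $i>0$, assume that it was called with an $(i-1)$-remote basis. Write $r=r_i$.

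**Claim 6.4** *A phase gets stuck with a set $R^*$ that is not $i$-dense with probability $e^{-\Omega(\Lambda^2)}$.*

*Proof.* In a trial, draw one more set $X$ uniformly from $\mathcal L$, and put $Q=R\cup X$.

Suppose first that $Q$ is dense with probability greater than $1/10$. Density passes to supersets, and two trials together make at least $r+1$ draws. Thus $R^*$ is dense except with probability $0.9^{\lfloor\Lambda^2/2\rfloor}$.

Suppose now that $Q$ is dense with probability at most $1/10$. For $s=1,2,4,\dots$, let $u_s$ be the $\preceq$-best basis in $G[Q]$ with $|u_s\cap U|\le s$, using a fixed rule for ties. Put $Y_s=(u_s\cap U)\setminus R$, or $Y_s=\emptyset$ if there is no such basis.

The basis $u_s$ depends symmetrically on the $r+1$ draws. Each element of $Y_s$ belongs to the last draw and to no other. As in the sampling lemma [6, 8], this gives $\mathbb E|Y_s|\le s/(r+1)$. Only $2\Lambda$ values of $s$ matter, since $u_s$ is constant for $s\ge n$. With probability at least $9/10$, therefore,

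$$|Y_s|\le20\Lambda s/r\quad\text{for all }s. \tag{7}$$

Assume (7) and that $Q$ is not dense. Order $X\setminus R$ by listing $Y_1$, then the new elements of $Y_2$, then those of $Y_4$, and so on, with the remaining elements last. We show that every call along this ordering is admissible, provided its predecessors succeeded.

Consider the call for the prefix of length $k$, and let $\mathcal A'$ be its family of better bases. We may assume $\mathcal A'\ne\emptyset$. Clearly $\mathcal A'\subseteq\mathcal A-(U\setminus Q)$. Put

$$m=\max\bigl(b,\lceil kr/(80\Lambda)\rceil\bigr).$$

The budget falls by $g+k\le81\Lambda m/r$, since $g\le2b/\ell\le2m/r$. The right side of (3) rises by at least $5n$. It therefore suffices to raise the left side of (4) by $\Lambda^2m/(4r)$, while raising that of (3) by at most $5n$. There are three cases.

- *$m>b$.* Let $s$ be the largest power of two below $kr/(40\Lambda)$, so that $s\ge m$. By (7), the first $k-1$ elements of the ordering include $Y_s$. The starting value $\theta$ of the call is thus at least $f(u_s)$, if $u_s$ exists. In either case $\mathrm{dist}(\mathcal A_\theta-(U\setminus Q),U)>s$. Condition 2 gives $\psi(\mathcal A',\tau_i1_\Omega)\ge m/2$, and Claim 6.3 applies.
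- *$m=b$ and $i>0$.* The same hypothesis of Claim 6.3 follows from (5).
- *$m=b$ and $i=0$.* Here $|Q|\le3\Lambda^3p_0\delta\le j_0/4$. By condition 4, the call deletes at least $j_0/4$ elements of $G$. The first term of (4) supplies the gain, with the vectors unchanged.

By induction, each of these calls fails with probability at most $1/n$. So the trial removes $X$ with probability at least $1-2/10-(b+1)/n\ge3/4$. By Markov's inequality, it removes at least half of $\mathcal L$ with probability at least $1/2$. All trials fail to do so with probability at most $2^{-\Lambda^2}$. □

**The Number of Passes.** A call has at most $n^2$ samples, phases, and trials. The exceptional events above thus have total probability below $1/n$. Suppose none occurs.

A set $R^*$ added to $A$ at level $i$ is then $i$-dense, so it removes more than an $\varepsilon p_i$ fraction of some class. This can happen to one class at most $1+\Lambda/(\varepsilon p_i)$ times. There are $2\Lambda T$ classes at the level, so there are at most $\Lambda^8/p_i$ such additions. Each has size at most

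$$20p_i\delta+\Lambda^2r_ib\le3\Lambda^5p_i\delta.$$

By induction on the passes,

$$|A|\le2\Lambda\cdot\Lambda^8\cdot3\Lambda^5\delta\le6\Lambda^{14}\beta n\le n/4,$$

as assumed. Each addition enlarges $A$, so one of the $n$ passes completes all levels, unless an optimum is found earlier. That pass finds the optimum in line 10. This proves Lemma 6.2. □

**Time and Work.** A call with budget $h$ makes at most $n^{k+2}$ calls with budget $h-g-k$. By induction, its recursion tree contains at most $n^{3h}$ calls with positive budget. Each of these performs $e^{O(b\Lambda)}$ other operations and inner calls of MAIN. One call of MAIN therefore performs $\exp(O(w\Lambda^{36}))$ operations and inner calls.

The budget falls by at least $g$ in each recursive call, so the depth is at most $\ell\Lambda^{25}+1$. A call of SOLVE makes its recursive calls in at most $n^3$ successive batches. By Lemma 3.1(c), it has $n^{O(\ell)}$ further batches. Sampling from a list, counting it, choosing a maximal member, and broadcasting an interruption all take time logarithmic in the number of items or processors. One call of MAIN thus consists of $\exp(O(\ell\Lambda^{26}))$ batches of inner calls and polynomial-time steps.

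Calls of MAIN are nested to depth at most $\Lambda/\beta=\Lambda^{16}$. The base case makes at most $(n+1)^d=\exp(O(\Lambda^{79}))$ oracle calls. Throughout the recursion, $\ell=O(L\Lambda^{26})$ and $w=O(d/L^2)$, with $d$ the original dimension. The total time and work are therefore

$$\exp\bigl(O(L\Lambda^{68}+\Lambda^{79})\bigr)\qquad\text{and}\qquad\exp\bigl(O((d/L^2)\Lambda^{52}+\Lambda^{79})\bigr).$$

It remains to allow inner calls to fail. In that event the affected copy of SOLVE gives up. Put $N=\lceil e^\Lambda\rceil\ge n$, and assume inductively that an inner call fails with probability at most $2^{-N}$. A copy makes at most $\exp(O(w\Lambda^{36}))\le2^{n/2}$ inner calls. By Lemma 6.2, it succeeds with probability at least $1/2$. All $N$ copies fail with probability at most $2^{-N}$. This completes the proof of Theorem 2.3. □

## 7 Abstract Optimization Problems

Theorem 2.3 makes no use of the product structure. An abstract optimization problem in Gärtner's sense [7] is a basis system in which every subset is a basis and the order is total. An LP-type problem [13] with an initial basis is also a basis system, with the oracle implemented by violation tests and a basis computation. The theorem applies to both, provided that values can be compared.

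For basis systems, the relation between time and work cannot be substantially improved. The construction is a counter whose lower digits are randomized afresh after every carry, an idea familiar from Matoušek's lower bound [12]. A *round* is a batch of evaluations and oracle calls chosen from the answers of earlier rounds.

**Theorem 7.1** *Let $L,w$ be positive integers and $d=3L^2w$. There is a distribution on integer-valued basis systems with $n=2d$ such that any algorithm making at most $Q$ queries in at most $2^L-2$ rounds finds an optimal basis with probability at most $e^{-d}+5dL(Q+1)2^{-w}$.*

*Proof.* Put $a=3Lw$. A *term* is the set formed by $a$ independent uniform draws from $H$. For $1\le m<2^L$, let $2^{\nu(m)}$ be the largest power of two dividing $m$. Let $\mathcal F_m$ be a list of $N_m=2^{w(L-\nu(m))}$ terms, all chosen independently.

A set *hits* $m$ if it contains a term of $\mathcal F_m$. Every set *supports* 0. A set supports $m>0$ if it hits $m$ and supports $m-2^{\nu(m)}$.

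The bases are all sets of size at most $d=La$, and $f(v)$ is the largest number supported by $v$. The initial basis is empty. On $(v,G)$, the oracle finds the least $m'>f(v)$ supported by $G$. It returns the union of the first terms contained in $G$ from the at most $L$ lists involved. If there is no such $m'$, it declares $v$ optimal. The optimal value in $H$ is $2^L-1$.

The *successors* of $m$ are the at most $L$ numbers obtained by setting a zero bit of $m$ and clearing all lower bits. If $f(v)=m$, the oracle's $m'$ is the least successor hit by $G$. The first successor is $m+1$, and every other successor $m'$ has $N_{m'}\le2^{-w}N_{m+1}$.

Let $\rho(G)=(|G|/n)^a$. Let $E$ be the event that $G$ hits $m$ for all $G,m$ with $\rho(G)N_m\ge4d$. It fails with probability at most $2^{2d+L}e^{-4d}\le e^{-d}$.

Run the algorithm with modified answers: in round $t$, treat all lists $\mathcal F_m$ with $m>t$ as empty. Its queries in round $t$ are then independent of the lists with $m\ge t$. Count its output as an evaluation in round $2^L-1$.

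A basis $v$ queried in round $t$ hits some number at least $t$ with probability at most $2^L2^{wL}2^{-a}\le2^{-w}$. Otherwise its value is the number $m<t$ computed from the earlier lists.

Consider an oracle query $(v,G)$ with this $m$. If $\rho(G)N_{m+1}\ge4d$, then on $E$ both the true and the modified oracle use $m+1\le t$. If $\rho(G)N_{m+1}<4d$, their answers differ only if $G$ hits a successor greater than $t$. This has probability at most $4dL2^{-w}$.

Outside an event of the stated probability, the modified run is therefore the true run, and its output has value below $2^L-1$. □

Thus, when $d/L^2$ exceeds a sufficiently large multiple of $\log d$, success with probability $1/2$ in fewer than $2^L-1$ rounds requires $2^{\Omega(d/L^2)}$ queries.

## 8 Conclusions

Given comparisons between arbitrary values, RLG-functions with polynomially many facets can be maximized in parallel time $2^{\tilde O(L)}$ with work $2^{\tilde O(d/L^2)}$, for every $1\le L\le d^{1/3}$. For basis systems this trade-off is optimal up to logarithmic factors in the exponents. The hard systems of Section 7 are not hyperstructures, so the lower bound does not apply to RLG-functions themselves. A substantially better trade-off for them would have to use more than the improvement oracle and comparisons.
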